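# The Price of Feedback in Mean Field Optimal Stopping

Claude

*Autonomous unpublished manuscript*

## Abstract

In mean field optimal stopping (MFOS), dynamic programming produces a stopping rule that depends on the population distribution. We determine how much can be lost when $N$ agents evaluate this rule at their own empirical distribution. The agents move independently on $d\ge14$ states for $T$ steps, with possibly time-dependent transitions, and interact through a bounded Lipschitz stopping cost. Up to universal constants, the worst-case optimality gap is
$$\min\Big\{1,\;T\sqrt{\tfrac{d}{kN}}\Big\},\qquad k=\max\{j\in\mathbb N: j^{jd}\le T\}.$$
For fixed $d$ and large $T$, this is $\min\{1,\,T\sqrt{\log\log T/(N\log T)}\}$. The upper bound needs no regularity of the rule. The lower bound uses an instance depending on $(N,T,d)$ and holds however ties are broken. In contrast, an optimal mean-field rule that never observes the population has gap $O(\sqrt{dT/N})$.

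## 1. Introduction

In multi-agent optimal stopping, a planner stops $N$ agents, possibly at different times, to minimize their average cost. Magnino, Zhu and Laurière [11] introduced a discrete-time, finite-state mean-field version of this problem and proved two theorems about it.

The first says that an optimal Lipschitz policy of the mean-field problem is within $O(1/\sqrt N)$ of the best Lipschitz policy shared by $N$ agents. Its constant can grow exponentially with the horizon. The second is a dynamic programming principle (DPP). Its minimizers form a feedback rule that is optimal from every time and every distribution, and this feedback is the target of their backward-induction algorithm.

The feedback need not be continuous, so the first theorem need not apply to it. One might still expect it to perform well, since it reacts to every fluctuation of the population. **We show that reacting to fluctuations can be much worse than ignoring them, and we find the exact order of the loss.**

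> **Contributions.** We consider independently moving agents and bounded Lipschitz costs.
>
> *Upper bound:* every DPP feedback is within $O(T\sqrt{d/(kN)})$ of the best centralized $N$-agent strategy (Thm 3.2(i)).
>
> *Lower bound:* for all $N,T\ge1$ and $d\ge14$, there is an instance on which every DPP feedback loses this much, capped at a constant (Thm 3.2(ii)).
>
> *Threshold:* for fixed $d\ge14$, the worst-case gap vanishes exactly when $T=o(\sqrt{N\log N/\log\log N})$ (Cor. 3.4).

**Related works.** Convergence of finite-population values at a fixed horizon is studied in [4, 14] for stopping and in [5, 12] for control. Gast and Gaujal [7] study the asymptotic optimality of mean-field policies in discrete time. Arabneydi and Aghdam [1] obtain the rate $O(1/\sqrt N)$, at a fixed horizon, for DPP minimizers evaluated along the deterministic flow. Re-solving policies for weakly coupled problems are analyzed in [8].

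It is known that feedback can hurt. Cooper [6] showed that re-solving a fluid problem can lower revenue; see also [3]. Bäuerle and Höfer [2] give a continuous-time mean-field example in which a feedback rule is not asymptotically optimal. Yardim, Goldman and He [15] prove exponential-in-horizon lower bounds for mean-field games, using population-dependent transitions that amplify noise. No such amplification occurs here: our value functions are 2-Lipschitz at every horizon. We know of no earlier sharp horizon dependence for the DPP feedback of a mean-field stopping problem.

Our proofs use three classical ideas: Lindeberg's replacement method [10], the filling scheme [13], and the accumulation of transaction costs under frequent hedging [9].

## 2. Model

We use the model of [11], with transitions that do not depend on the population. We write $\|\cdot\|$ for the $\ell^1$ norm and $|\cdot|$ for the Euclidean norm. The letters $c,C$ denote positive universal constants.

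### 2.1 Finite agent model

An *instance* consists of a set $\mathcal X$ of $d$ states, an initial law $\mu_0$, transition matrices $P_0,\dots,P_{T-1}$, and a cost $\Phi:\mathcal X\times\mathcal P(\mathcal X)\to\mathbb R$. Put $P_{n,t}=P_n\cdots P_{t-1}$.

The *free paths* $X^1,\dots,X^N$ are independent copies of this Markov chain. A *strategy* is a family of stopping times $\tau^i\le T$ for the filtration of all the paths, enlarged by independent randomization. Its cost is
$$J^N=\mathbb E\Big[\frac1N\sum_i\Phi(X^i_{\tau^i},\mu^N_{\tau^i})\Big],\qquad \mu_n^N=\frac1N\sum_i\delta_{X^i_{n\wedge\tau^i}}.$$
Let $V^N$ be the infimum of $J^N$ over all strategies.

**Motivating example.** Suppose agents toss coins at every step, pay the current imbalance when they stop, and pay a small fee for waiting. The mean-field model predicts perfect balance tomorrow. So the planner waits whenever today's imbalance exceeds the fee. Tomorrow brings a new imbalance, and the fees add up.

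> **Challenges.** With few states, the imbalance is soon small by chance. The planner then stops everyone, and the losses end. An upper bound has to exploit such lucky steps. A lower bound has to make them harmless, using only the planner's own optimal decisions.

### 2.2 Mean-field model with extended state

The mean-field state is a probability vector $\nu=(a,z)\in\mathbb R_+^{2d}$, where $a$ is the alive mass and $z$ is the stopped mass. The population law is $\mu=a+z$. For stopping probabilities $h\in[0,1]^{\mathcal X}$, define a stochastic matrix $K_n(h)$ and a one-step cost by
$$\nu K_n(h)=\big((a(1-h))P_n,\;z+ah\big),\qquad \Psi(\nu,h)=\sum_xa(x)h(x)\Phi(x,\mu).$$

A *plan* is a deterministic sequence $p=(p_t)$ of such vectors, with $p_T\equiv1$. Let $J_n(\nu,p)$ be its total cost from $\nu$ at time $n$. Set $V_n=\min_pJ_n(\cdot,p)$ and $V=V_0(\mu_0,0)$. The DPP [11, Thm 4.1] states that $V_T(\nu)=\Psi(\nu,1)$ and
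$$V_n(\nu)=\min_h\big\{\Psi(\nu,h)+V_{n+1}(\nu K_n(h))\big\}.\tag{1}$$

A *DPP feedback* is any selection $h_n(\nu)$ of minimizers, with $h_T\equiv1$. Each of its actions is the first action of an optimal plan.

With $N$ agents, let $\nu_n$ be the empirical extended state. Under the feedback, each alive agent at $x$ stops independently with probability $h_n(\nu_n)(x)$. We write $J^N(h)$ for the resulting cost, and $J^N(p)$ when the agents follow a plan instead.

## 3. Approximate optimality of the feedback

**Q:** *For which horizons does solving the DPP also solve the $N$-agent problem?*

**Assumption 3.1.** $0\le\Phi\le1$ and $|\Phi(x,\mu)-\Phi(x,\mu')|\le\|\mu-\mu'\|$.

After rescaling the cost, our setting includes Examples 1, 2, 4 and 5 of [11]. Let $k\ge1$ be the largest integer with $k^{kd}\le T$, and put
$$g=T\sqrt{\frac d{kN}}.$$

> **Theorem 3.2 (Sharp gap).** Let $N,T\ge1$.
>
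> (i) Under Assumption 3.1, every DPP feedback $h$ satisfies $J^N(h)-V^N\le C\min\{1,g\}$.
>
> (ii) If $d\ge14$, there are an instance satisfying Assumption 3.1 and a plan $p$ such that every DPP feedback $h$ satisfies $J^N(h)-J^N(p)\ge c\min\{1,g\}$.

The proofs are in Appx. B and C. A plan is a policy shared by all agents and constant in the distribution. The worst-case order is therefore the same if the benchmark is the best shared Lipschitz policy, as in [11].

The next result, proved in Appx. A, shows what happens without feedback.

**Proposition 3.3.** Under Assumption 3.1, a plan $p^*$ that is optimal from $(\mu_0,0)$ satisfies
$$J^N(p^*)\le V+\sqrt{d/N}+2/N.$$
Moreover, $V^N\ge V-10\sqrt{d(T+1)/N}$.

For fixed $d$ we have $k\asymp\log T/\log\log T$ as $T\to\infty$. This gives the following threshold.

**Corollary 3.4.** Fix $d\ge14$ and let $N\to\infty$. The worst-case gap of DPP feedbacks under Assumption 3.1 tends to zero if and only if
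$$T=o\Big(\sqrt{N\log N/\log\log N}\Big).$$
At the threshold horizon, there are instances on which every DPP feedback has gap bounded away from zero, while $p^*$ has gap at most $N^{-1/4+o(1)}$.

One obtains $p^*$ by evaluating a DPP feedback along the simulated mean-field flow. The same function can thus succeed when given the predicted distribution and fail when given the observed one.

## 4. Hard instances

**Example 1: Tossing coins.** This instance handles bounded $k$. Let $m=\lfloor(d-2)/2\rfloor$ and $q=\eta\sqrt{m/N}$, where $\eta$ is a small constant. The states are $o$, an absorbing trap $\dagger$, and $i^+,i^-$ for $1\le i\le m$.

Agents start at $o$ and move uniformly to the $2m$ coin states. From $i^\pm$ they go to $\dagger$ with probability $q$, and otherwise uniformly to $\{i^+,i^-\}$. The costs are
$$\Phi(o,\mu)=q/20,\qquad\Phi(\dagger,\mu)=1,\qquad\Phi(i^\pm,\mu)=\Delta(\mu):=\sum_{j}|\mu(j^+)-\mu(j^-)|.$$

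**Example 2: Hedging for a receding date.** This instance handles large $k$. Set
$$m=\Big\lfloor\frac{d-8}6\Big\rfloor,\qquad \ell=160(k+1),\qquad\lambda=\ell^{-1/2},\qquad L=\frac1N\Big\lfloor\sqrt{\frac N{m\ell}}\Big\rfloor,$$
$$D=mL,\qquad R=D/\lambda,\qquad q=\frac{40R}{\ell+1}.$$

Time is split into $j_*=\lfloor T/(2\ell+2)\rfloor$ rounds, each with positions $0,\dots,2\ell+1$. The last position of round $j$ is the *date* $t_j=j(2\ell+2)-1$. The horizon is $t_{j_*}+1$. There are three kinds of agents.

- *Payers* are in state $\mathsf{pay}$ on dates and in state $\mathsf{wait}$ at all other times.
- *Clock agents* start in $\mathsf{top}$. At each step they fall to $\mathsf{bot}$ with probability $q$, and then stay there.
- *Cell agents* live in one of the cells $\{A_i,B_i,C_i\}$, $0\le i\le2m$. Put $G_1=\{1,\dots,m\}$ and $G_2=\{m+1,\dots,2m\}$.

At position $0$ of each round, all alive agents of cell $i$ are in $A_i$. Cells in $G_1$ are *active* on the steps leading to positions $1,\dots,\ell$. Cells in $G_2$ are active on the steps leading to positions $\ell+1,\dots,2\ell$.

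On an active step, an agent in $A_i$ moves to $B_i$ or $C_i$ with probability $1/(2\ell)$ each. On the step leading to a date, every alive agent in any $A_i$ moves to $B_i$ or $C_i$ with probability $1/2$ each. Cell agents make no other moves within a round. After the last date, all alive non-payers move to a state $\mathsf{exit}$.

This uses $6m+8\le d$ states. The initial law gives mass $1/5$ to each of $\mathsf{wait}$, $\mathsf{top}$ and $A_0$, and mass $1/(5m)$ to each other $A_i$.

Write $[x]_L=\operatorname{dist}(x,L\mathbb Z)$, $\mu(A)=(\mu(A_i))_i$, and $\sigma(s)=s_0+\sum_{i\in G_2}s_i$. Define
$$\phi(\mu)=\sum_{i=1}^{2m}[\mu(B_i)]_L+4\lambda\big|\sigma(\mu(A))-\mu(\mathsf{bot})\big|.$$
The first sum lies in $[0,D]$. The costs are as follows.

| State | Cost |
|---|---|
| $\mathsf{pay}$ | $\phi(\mu)/\max\{\mu(\mathsf{pay})+\mu(\mathsf{wait}),1/6\}$ |
| $A_i$ | $\theta_i(1+\mu(\mathsf{bot}))$, where $\theta_0=\lambda$, $\theta_i=1/1600$ on $G_1$, and $\theta_i=2\lambda$ on $G_2$ |
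| $\mathsf{exit}$ | $0$ |
| all others (*forbidden* states) | $100$ |

In the parameter range where we use this instance, $\phi$ is at most 1 and is 1-Lipschitz. The first three costs are then at most 6 and are 42-Lipschitz. Dividing all costs by 100 gives Assumption 3.1.

The mechanism is as follows. In the first half of round $j$, the planner intends to stop the payers at $t_j$. It pays order $D$ per step to keep the predicted masses $\mu(B_i)$, $i\in G_1$, near the lattice $L\mathbb Z$. In the second half it does the same for $G_2$. Those stops raise $\sigma$, so that $t_{j+1}$ becomes the better date, except with probability $\ell^{-\Omega(\ell m)}$. The expense of the first half is then wasted, and the cycle repeats.

## 5. Conclusion

For independently moving agents with bounded Lipschitz costs, the approximation theorem of [11] extends to every DPP feedback. Its dependence on the horizon becomes $T/\sqrt k$, and this is optimal for $d\ge14$. Over long horizons, following the simulated flow has a much better worst-case guarantee than following the observed one.

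**Limitations and Future Works:** Our hard instances depend on $N$ and have nonsmooth costs. The constants in Example 2 are very large, so the logarithmic factor is of asymptotic interest only. By compactness, the lower bound persists for sufficiently accurate approximate minimizers of (1). We do not quantify that accuracy, and we make no claim about trained networks. We have not determined the sharp rate for smooth costs, for time-homogeneous chains with fixed $d$, or for $d<14$.

## A. Proof of Proposition 3.3

Under $p^*$ the stopped paths are i.i.d. Condition on agent 1 and on $\tau^1=t$. Replacing that agent by an independent copy changes $\mu^N_t$ by at most $2/N$. The resulting empirical measure has expected distance at most $\sqrt{d/N}$ from its mean. This proves the first inequality.

For the second, fix any strategy. Let $a_t$ be its empirical alive mass, and let $s_t$ be the mass it stops at time $t$. For each realization, define a mean-field flow by the filling scheme:
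$$\tilde a_0=\mu_0,\qquad\tilde s_t=\min(s_t,\tilde a_t),\qquad\tilde a_{t+1}=(\tilde a_t-\tilde s_t)P_t\qquad(t<T),$$
with $\tilde s_T=\tilde a_T$. This is the flow of a plan, so it costs at least $V$.

*Stopped masses.* Both $s$ and $\tilde s$ are probability measures on $\{0,\dots,T\}\times\mathcal X$. For a subset $H$ of this space, let $u^H_t(x)$ be the probability that the free space-time path from $(t,x)$ visits $H$, counting time $t$.

Take $H=\{s>\tilde s\}$. On $H$, we have $u^H=1$ and the flow stops all its mass. Off $H$, we have $s_t=\tilde s_t$ and $u_t^H=P_tu^H_{t+1}$ for $t<T$, while $u^H_T=0$. Therefore
$$\tfrac12\|s-\tilde s\|=\langle s-\tilde s,u^H\rangle=\langle s,u^H\rangle-\langle\mu_0,u_0^H\rangle=:Z_H.$$

For deterministic $H$ and $\theta\ge0$, the product $\prod_i\big(1+\theta u^H_{t\wedge\tau^i}(X^i_{t\wedge\tau^i})\big)$ is a supermartingale, because the moves are conditionally independent. For $y\in[0,1]$ we have $e^{\theta y-\theta^2/2}\le1+\theta y\le e^{\theta y}$. Hence $\mathbb Ee^{\theta NZ_H}\le e^{N\theta^2/2}$. The sub-Gaussian maximal inequality over the $2^{d(T+1)}$ sets $H$ gives
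$$\mathbb E\|s-\tilde s\|\le3\sqrt{d(T+1)/N}.$$

*Population laws.* Set
$$M_t=a_t+\sum_{n<t}s_nP_{n,t}-\mu_0P_{0,t}=\frac1N\sum_i\big(P_{t\wedge\tau^i,t}(X^i_{t\wedge\tau^i},\cdot)-\mu_0P_{0,t}\big).$$
For fixed $t$, the summands are terminal values of centered, mutually orthogonal stopped martingales. Each has second moment at most 1. Thus $\mathbb E|M_t|^2\le1/N$, and $\mathbb E\max_t\|M_t\|\le\sqrt{d(T+1)/N}$.

The corresponding expression vanishes for the mean-field flow, so $\|\mu_t^N-\tilde\mu_t\|\le\|M_t\|+2\|s-\tilde s\|$. The two costs therefore differ by at most $3\|s-\tilde s\|+\max_t\|M_t\|$. Taking expectations finishes the proof. ∎

## B. Proof of Theorem 3.2(i)

For a fixed plan, both the state at each time and the joint law of the stopping time and location are images of $\nu$ under stochastic matrices. Hence $J_n(\cdot,p)$ and $V_n$ are 2-Lipschitz.

Run a DPP feedback $h$. Let $Y_n^i$ be the extended state of agent $i$, and let $\mathcal F_n$ be the history of these states. Put
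$$\bar\nu_0=(\mu_0,0),\qquad\bar\nu_{n+1}=\nu_nK_n(h_n(\nu_n)),\qquad\xi_n=\nu_n-\bar\nu_n,\qquad\rho=\sqrt{2d/N}.$$
Given $\mathcal F_{n-1}$, the $Y_n^i$ are independent, $\xi_n$ is centered, and $\|\xi_n\|^2$ has mean at most $\rho^2$. Telescoping (1) gives
$$J^N(h)-V=\sum_{n=0}^T\mathbb E\big[V_n(\nu_n)-V_n(\bar\nu_n)\big].\tag{2}$$
Each summand has conditional mean at most $2\rho$.

Since $k\le T$, Proposition 3.3 gives $V-V^N\le Cg$. It remains to bound (2) by $Cg$, which is immediate when $k$ is bounded. We may therefore assume that $k$ exceeds a large constant and that $g\le1$. Then $N\ge dT$ and $\rho\le1$. In this appendix we take $\ell=\lfloor k/24\rfloor\ge4$, so that $\ell^{24\ell d}\le T$.

**Lemma B.1 (Quiet steps).** $\mathbb P(\|\xi_n\|\le\rho/\ell^2\mid\mathcal F_{n-1})\ge\ell^{-7d}$.

*Proof.* Let $r=\ell^{-2}$. It suffices to bound from below the probability that $|\sqrt N\xi_n|\le r$.

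Let $G$ be a centered Gaussian vector with the conditional covariance of $\sqrt N\xi_n$, so that $\mathbb E|G|^2\le1$. Its support has dimension at most $2d$, and its density there decreases along rays. Scaling gives
$$\mathbb P(|G|\le r/2)\ge(r/4)^{2d}\,\mathbb P(|G|\le2)\ge\tfrac34\ell^{-6d}.$$

Choose a smooth radial function $f$ between the indicators of the balls of radii $r/2$ and $r$, whose third derivative has operator norm at most $Cr^{-3}$. Replace the $N$ summands of $\sqrt N\xi_n$ one at a time by Gaussians with the same covariances. Every summand, and every replacement, has third absolute moment at most $CN^{-3/2}$. By Taylor's formula, the expectation of $f$ changes in total by at most $C\ell^6/\sqrt N$.

This error is at most $\frac12\ell^{-6d}$, because $\ell^{12d}\le T^{1/8}\le N^{1/8}$ and $N$ is large. Finally, $\frac14\ell^{-6d}\ge\ell^{-7d}$. ∎

Call a time $n\in\{1,\dots,T-\ell\}$ *idle* if some plan started from $\bar\nu_n$ has both of the following properties:

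- it costs at most $V_n(\bar\nu_n)+4\rho/\ell$;
- it stops mass at most $2/\ell$ during $[n,n+\ell)$.

This event belongs to $\mathcal F_{n-1}$.

**Lemma B.2 (Most times are idle).** The expected number of non-idle times in $\{1,\dots,T-\ell\}$ is at most $T^{1/3}$.

*Proof.* Let $Q_n$ be the event that $\|\xi_t\|\le\rho/\ell^2$ for all $t\in[n,n+\ell)$. By Lemma B.1, $\mathbb P(Q_n\mid\mathcal F_{n-1})\ge\ell^{-7d\ell}$.

For a realization in $Q_n$, define a plan by $p_t=h_t(\nu_t)$ on this window, followed by an optimal plan from $\bar\nu_{n+\ell}$. The errors $e_t=J_t(\bar\nu_t,p)-V_t(\bar\nu_t)$ satisfy $e_{n+\ell}=0$. By (1),
$$e_t\le J_t(\nu_t,p)-V_t(\nu_t)+4\|\xi_t\|=e_{t+1}+4\|\xi_t\|.$$
Thus $e_n\le4\rho/\ell$.

Stopped mass is a linear function of the state, with coefficients in $[0,1]$. The same recursion therefore shows that $p$, started from $\bar\nu_n$, stops mass at most $S_n+\rho/\ell$ in the window, where
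$$S_n=\sum_{t=n}^{n+\ell-1}\langle a_t,h_t(\nu_t)\rangle.$$
If $n$ is not idle, it follows that $S_n\ge1/\ell$ on $Q_n$. Each agent stops only once, so $\sum_n\mathbb ES_n\le\ell$. Therefore
$$\sum_n\mathbb P(n\text{ is not idle})\le\ell^{2+7d\ell}\le T^{1/3}.\qquad∎$$

Let $e=e(n)$ be the smallest multiple of $\ell$ with $e\ge n$. Let $K^0_{n,e}=K_n(0)\cdots K_{e-1}(0)$ be the transition matrix with no stopping.

**Lemma B.3 (Loss at an idle time).** If $n$ is idle, then
$$\mathbb E[V_n(\nu_n)-V_n(\bar\nu_n)\mid\mathcal F_{n-1}]\le C\rho/\sqrt\ell+2\,\mathbb E[\|\xi_nK^0_{n,e}\|\mid\mathcal F_{n-1}].$$

*Proof.* Condition on $\mathcal F_{n-1}$ and fix a plan $p$ witnessing idleness. Then
$$V_n(\nu_n)-V_n(\bar\nu_n)\le4\rho/\ell+J_n(\nu_n,p)-J_n(\bar\nu_n,p).$$
Let $v(y)$ be the probability that $p$ stops an agent during $[n,e)$ from extended state $y$. Set $v=0$ on stopped states. Then $\langle\bar\nu_n,v\rangle\le2/\ell$.

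Write $(s_t,\mu_t)$ and $(\bar s_t,\bar\mu_t)$ for the stopped masses and population laws under $p$, started from $\nu_n$ and $\bar\nu_n$ respectively. The difference of the costs before time $e$ is
$$\sum_{t=n}^{e-1}\langle s_t-\bar s_t,\Phi(\cdot,\bar\mu_t)\rangle+\sum_{t=n}^{e-1}\langle s_t,\Phi(\cdot,\mu_t)-\Phi(\cdot,\bar\mu_t)\rangle.$$
The first sum is linear in $\xi_n$, so it has mean zero. The second is at most $\langle\nu_n,v\rangle\|\xi_n\|$. Since $\langle\nu_n,v\rangle\in[0,1]$, Cauchy–Schwarz bounds its mean by $\rho\sqrt{2/\ell}$.

The costs from time $e$ onward differ by at most $2\|\xi_nK\|$, where $K=K_n(p_n)\cdots K_{e-1}(p_{e-1})$. Row $y$ of $K-K^0_{n,e}$ has norm at most $2v(y)$. Independence gives
$$\mathbb E|\xi_n(K-K^0_{n,e})|^2\le4\langle\bar\nu_n,v^2\rangle/N\le8/(\ell N).$$
Hence $\mathbb E\|\xi_n(K-K^0_{n,e})\|\le\rho\sqrt{8/\ell}$. Adding these bounds proves the lemma. ∎

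**Lemma B.4 (Noise that survives a block).** For $\ell\le e\le T$,
$$\sum_{n=e-\ell+1}^e\mathbb E\|\xi_nK^0_{n,e}\|\le\rho\sqrt{3\ell}.$$

*Proof.* Let $Z^i_n$ be row $Y_n^i$ of $K^0_{n,e}$. Conditional independence gives
$$\mathbb E|\xi_nK^0_{n,e}|^2\le N^{-2}\sum_i\mathbb E|Z_n^i-Z^i_{n-1}|^2.$$
While the agent is alive, $Z^i_n$ follows the martingale $P_{n,e}(X_n^i,\cdot)$. The squared increments of that martingale have total expectation at most 1. Stopping adds one jump of squared length at most 2, after which $Z^i$ is constant.

So $\sum_n\mathbb E|\xi_nK^0_{n,e}|^2\le3/N$. Cauchy–Schwarz gives the claim. ∎

In (2), use the bound $2\rho$ at time $0$, at the last $\ell$ times, and at non-idle times. Use Lemmas B.3 and B.4 at the remaining times, which lie in at most $T/\ell$ blocks. We obtain
$$J^N(h)-V\le C\rho\big(\ell+T^{1/3}+T/\sqrt\ell\big)\le Cg.\qquad∎$$

## C. Proof of Theorem 3.2(ii)

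### C.1 Reductions

A lower bound for one instance extends to larger $d$ by adding unreachable states, which the cost identifies with an existing state. It extends to larger $T$ by appending identity transitions. Indeed, $\mu$ is constant during the added steps, so each remaining agent pays the same whenever it stops.

We choose a large constant $k_0$ and then a small constant $\delta\le10^{-3}$. It suffices to prove a lower bound $cg$ when $g\le\delta$. To see this, suppose $g>\delta$.

- If $\sqrt{d/N}\le\delta$, then some smaller horizon has $g\in(\delta/2,\delta]$, because increasing $T$ by one at most doubles $g$.
- If $\sqrt{d/N}>\delta$ and $\delta^2N\ge14$, use horizon 1 and $\lfloor\delta^2N\rfloor$ states.
- Otherwise $N$ is bounded. Use horizon 1, and let agents move from $o$ to $x$ with probability $1/\sqrt2$ and to $x'$ otherwise. Charge $|\mu(x)-1/\sqrt2|$ at $x$ and $x'$. On empirical measures this charge is at least $2c$ for some constant $c$. Charge $c$ at $o$. Every DPP feedback continues at $o$ and loses at least $c$.

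From now on $g\le\delta$, so $N\ge dT/\delta^2$.

### C.2 The case $k\le k_0$

Use Example 1. Since $m\ge d/3$, we have $T<(k_0+1)^{3(k_0+1)m}$. We can therefore choose $\eta<1/8$, depending only on $k_0$, so that
$$2^m(8\eta)^{m/4}\le1/(2T).$$
For small $\delta$, we have $qT\le1/4$, and both $\eta\sqrt{N/m}$ and $Nq$ are large.

At time 0 the feedback stops nobody, because waiting one step has mean-field cost zero. Now let $1\le n<T$, and suppose nobody has stopped at a coin state. Let $\beta$ be the mass on the coin states. A plan that stops mass $s$ there now pays at least $s\Delta+(\beta-s)q$ for these agents. Waiting one step and then stopping costs exactly $\beta q$. So the feedback stops none of them if $\Delta>q$.

Condition on each free path's coin label $i$ and trapping time. By the Chebyshev and Markov inequalities, with probability at least $0.8$ both of the following hold:

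- at least $m/2$ labels have at least $N/(2m)$ untrapped paths each at time $T$;
- the trapped proportion at time $T$ is at least $(T-1)q/4$.

Work on this event. The atoms of $\mathrm{Bin}(M,1/2)$ are at most $M^{-1/2}$. Thus, for one of these labels at a given time, the counts at $i^+$ and $i^-$ differ by at most $4\eta\sqrt{N/m}$ with probability at most $8\eta$. These events are conditionally independent across labels.

If the free paths have $\Delta\le q$, then at least $m/4$ of these events occur. By the choice of $\eta$, the free paths have $\Delta>q$ at all times $1,\dots,T$ with conditional probability at least $1/2$.

In that case trapped agents pay 1. The other agents, at least a quarter of the population, pay more than $q$. Hence $J^N(h)\ge0.4\cdot Tq/4$. Stopping everyone at time 0 costs $q/20$, so the gap is at least $Tq/20\ge cg$. ∎

### C.3 The case $k>k_0$

Use Example 2, before dividing its costs by 100. We have $m\ge d/20$ and $2^{kd}\le T\le N$. Thus $m,\ell=O(\log N)$, and $\ell,T,N$ are large when $k_0$ is. With $\varepsilon=N^{-2/3}$, it follows that
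$$cg\le TD\le g,\qquad qT\le g,\qquad(8\ell+8)\varepsilon\le L,\qquad100R\le N^{-0.4}\le\frac1{100m}.\tag{3}$$

Consider a state $(a,z)$ of the $N$-agent system at time $n$. For each date $t_j\ge n$, let $u_{i,j}$ and $\gamma_j$ be the mean-field predictions of $\mu_{t_j}(B_i)$ and $\mu_{t_j}(\mathsf{bot})$ if nobody else stops. Put
$$b_j=\gamma_j-\sigma(z(A)).$$

Call the state *regular* if the following conditions hold.

- All stopped mass lies in the states $A_i$.
- The payers have mass at least $1/6$, and $a(\mathsf{top})\in[1/6,1/4]$.
- If $n$ is not a date, then $a(A_i)\ge1/(50m)$ for all $i$.
- Some remaining date has $|b_j|\le22R$.

In a regular state, the predicted mass in $\mathsf{bot}$ rises by between $q/8$ and $q/4$ per step. Therefore
$$10R\le b_{j+1}-b_j\le20R.\tag{4}$$

We need two facts about optimal plans from a regular state.

**(F1) No mass stops in a forbidden state.** Suppose mass $w>0$ does. Let those agents instead stop at the last date if they are payers, and in $\mathsf{exit}$ otherwise. This is feasible because the payers' path is deterministic. The resulting stopped masses $s_t$ and alive masses $a_t$ are realized by the plan $p_t=s_t/a_t$. Each population law changes by at most $2w$. The cost falls by at least $(100-6-84)w>0$, a contradiction.

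**(F2) The plan remains optimal if all payers stop on any one date that it uses with positive probability.** The function $\Phi$ depends on the payers' distribution only through their total mass. Hence the cost is affine in the law of their stopping time.

Now let $n$ not be a date. Put $\pi_i=\theta_i(1+\mu(\mathsf{bot}))\in[\theta_i,2\theta_i]$. For a remaining date $t_j$ and $s\in\mathbb R_+^{2m+1}$, define
$$W(j,s)=\sum_{i=0}^{2m}\pi_is_i+\sum_{i=1}^{2m}[u_{i,j}-s_i/2]_L+4\lambda|\sigma(s)-b_j|.$$
Also define
$$F(b)=\pi_0b_++4\lambda b_-,\qquad\psi_j(s)=\sum_{i\in G_2}[u_{i,j}-s_i/2]_L+4\lambda|\sigma(s)-b_j|.$$

**Lemma C.1 (The feedback's action).** Consider a regular state at a time that is not a date. A DPP feedback stops mass only in the states $A_i$. Its intended masses $s_i=a(A_i)h_n(\nu)(A_i)$ minimize $W$ jointly with some index $j$. Fix such an index and call it *selected*. Then:

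(a) $s_i<2L$ for $i\ne0$, and $s_0\le89R$.

(b) $|\sigma(s)-(b_j)_+|\le R/2$, and $F(b_j)\le F(b_{j'})+D$ for every remaining $j'$.

(c) $s_i\ge2[u_{i,j}]_L-L/200$ for $i\in G_1$, and $s_i\ge2[u_{i,j}]_L-32\lambda L$ for $i\in G_2$.

(d) $\psi_j(s)\le\psi_j(0)$.

*Proof.* We first check (a)–(d) for every minimizer of $W$.

If $s_i\ge2L$ with $i\in G_1$, then reducing $s_i$ by $2L$ lowers $W$. For $i\in G_2$, transferring $2L$ from $s_i$ to $s_0$ lowers $W$. Regularity gives $\lambda s_0\le\min W\le D+88\lambda R=89\lambda R$. This proves (a).

Since $\lambda\le\pi_0\le2\lambda$, and $\pi_i\ge\pi_0$ on $G_2$, every pair $(j,s)$ satisfies
$$W(j,s)\ge F(b_j)+2\lambda|\sigma(s)-(b_j)_+|\ge\lambda|b_j|.\tag{5}$$
Using only $s_0=(b_{j'})_+$ gives $\min W\le F(b_{j'})+D$. Together these prove (b).

Raising $s_i$ by at most $2L$ makes its lattice term vanish. This adds at most $L/400$ to the other terms for $i\in G_1$, and at most $16\lambda L$ for $i\in G_2$. At a minimizer, $[u_{i,j}-s_i/2]_L$ is therefore at most the corresponding quantity. The triangle inequality gives (c).

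For (d), compare with the vector obtained by setting $s_0$ and all $s_i$, $i\in G_2$, to zero.

By (a) and (3), the masses in any minimizer are available now. Stopping them now, stopping the payers at $t_j$, and letting everyone else exit costs $\min W$.

Conversely, take an optimal plan that begins with the feedback's action. By (F1) and (F2), we may assume that its payers use a single date $t_j$. Let $s_i$ be the total mass it stops in $A_i$ before $t_j$.

A free agent in $A_i$ at any earlier time is in $B_i$ at $t_j$ with probability exactly $1/2$. No alive agent is in $A_i$ at $t_j$. So the payers' total cost equals the last two terms of $W(j,s)$.

The price of stopping in $A_i$ is positive and strictly increases with time. The plan therefore costs at least $W(j,s)$, with equality only if all its stops in the $A_i$ occur now. Optimality forces equality, and forces $(j,s)$ to be a minimizer. ∎

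During round $j$, call cell $i$ *$\eta$-aligned* if $[u_{i,j}]_L<\eta L$. Call a run *good up to time $n$* if the following conditions hold up to that time.

- **(G1)** At least $N/6$ agents are payers. The proportion of free paths in $\mathsf{top}$ lies in $[1/6,1/4]$. Except on dates, the proportion of free paths in each $A_i$ is at least $\mu_0(A_i)/5$.
- **(G2)** At each completed step, the proportion stopped in each $A_i$ and the proportion falling to $\mathsf{bot}$ are within $\varepsilon$ of their conditional means.
- **(G3)** In each round that has reached position $2\ell$, at least half of the $\ell m$ pairs of a cell in $G_2$ and a position in $\{\ell+1,\dots,2\ell\}$ are not $50\lambda$-aligned.

Let $n_*$ be the time at position $\ell$ of the last round.

**Lemma C.2 (The date recedes).** On a run that is good up to $n\le n_*$, all states up to $n$ are regular. At positions $1,\dots,\ell$ of round $j$, the selected index is $j$.

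*Proof.* We use induction on time. While the state is regular, (G2) shows that each $b_j$ decreases by $\sigma(s)$ per step, with error at most $3m\varepsilon$. By (3), errors of $4m\varepsilon$ per step add up to at most $D$ over $2\ell+2$ steps, and $D\le R$.

Call a non-date time a *switch to $j$* if $0\le b_j\le22R$ and the selected index is at least $j$. Time 0 is regular and is a switch to 1. Suppose a switch to $j$ occurs at time 0, or at one of positions $\ell,\dots,2\ell$ of round $j-1$.

*Step 1: the planner adopts date $t_j$.* For $j'>j$, (4) gives $F(b_{j'})\ge F(b_j)+10D$. By (b), the selected index is $j$ and $\psi_j(s)\le D/2+2D$.

*Step 2: it keeps this date through position $\ell$ of round $j$.* Suppose $\psi_j(0)\le4D$, so that $|b_j|\le R$. Paying at $t_j$ with no further stops in cells costs at most $4.5D$. Every other date has $|b_{j'}|\ge9R$ by (4).

At a non-date time, (5) then shows that every other date costs at least $9D$, so $j$ is selected. At time $t_{j-1}$, paying immediately costs at least $36D$, so (F1) and (F2) show that nobody stops.

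Throughout this period, $u_{i,j}$ for $i\in G_2$ equals half the alive mass of cell $i$. Thus the next value of $\psi_j(0)$ is within $4m\varepsilon$ of the current $\psi_j(s)$. By (d) and Step 1, it stays at most $3.5D$.

*Step 3: it switches to $j+1$, if $j<j_*$.* At position $\ell$ we have $9R\le b_{j+1}\le21R$. We claim that $b_{j+1}$ stays in $[5R,22R]$ after each step at which $j$ is selected. The upper bound follows from the error estimate. For the lower bound there are two cases.

- If $b_j\ge0$, then $\sigma(s)\le b_j+R/2$, and (4) suffices.
- If $b_j<0$, then (b) and (4) give $4(10R-b_{j+1})\le2b_{j+1}+R$. Hence $b_{j+1}\ge6.5R$, while $\sigma(s)\le R/2$.

If $j$ were selected at all positions $\ell+1,\dots,2\ell$, the sum of $\sigma(s)$ over these positions would therefore be at most $22R$. But (c) and (G3) make this sum at least
$$(\ell m/2)\cdot68\lambda L=34R.$$
So another index is selected at one of these positions. The first such position is a switch to $j+1$.

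*Step 4: regularity persists.* Steps 1–3 maintain the first and last conditions of regularity. The second follows from (G1).

By (a), (G2) and (3), a cell $i\ne0$ loses mass at most $3LT\le1/(50m)$. Cell 0 loses at most $\sigma(z(A))=\gamma_j-b_j$. Taking a date with $|b_j|\le22R$ bounds this by $T(q+\varepsilon)+22R\le1/50$.

Thus every cell loses at most $\mu_0(A_i)/10$. Together with (G1), this gives the third condition. ∎

**Lemma C.3 (Good runs are likely).** The run is good up to $n_*$ with probability at least $0.9$.

*Proof.* We bound the probability of a first violation of each type.

Except on dates, a free path is in $A_i$ with probability at least $\mu_0(A_i)(1-1/\ell)^\ell\ge\mu_0(A_i)/4$. It is in $\mathsf{top}$ with probability between $0.19$ and $0.2$. Chernoff bounds show that (G1) fails with probability at most $CmTe^{-cN/m}$.

While the run is good, the counts in (G2) are conditionally binomial. Their means are at most $N^{0.6}$, by (a) and (3). Bernstein's inequality bounds the probability of a first violation of (G2) by $CmT\exp(-N^{1/15}/3)$.

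For (G3), reveal the stopping decisions at each step before the moves. Suppose the run is good so far and these decisions satisfy (G2). Each active cell then has at least $N/(100m)$ continuing agents in $A_i$. We claim that, for $\eta\ge\lambda$,
$$\mathbb P(\text{the cell is }\eta\text{-aligned after the move}\mid\text{past and decisions})\le100\eta.\tag{6}$$
These events are conditionally independent across cells.

To prove (6), let $\Lambda=NL$, which is an integer. The number $M$ of agents leaving $A_i$ has mean at least $\Lambda^2/100$. It is at least $\Lambda^2/225$ except with probability at most $e^{-\Lambda^2/800}\le\lambda$.

During round $j$ we have $u_{i,j}=a(B_i)+a(A_i)/2$. Given $M$, the new value of $Nu_{i,j}$ is therefore a constant plus a $\mathrm{Bin}(M,1/2)$ variable. This law is unimodal, and its atoms are at most $15/\Lambda$.

Fix a residue class modulo $\Lambda$. Each of its atoms, except at most two near the mode, is bounded by the average of the next $\Lambda$ atoms toward the mode. The class thus has probability at most $31/\Lambda$. At most $2\eta\Lambda+1\le3\eta\Lambda$ classes are aligned. The total probability is at most $93\eta+\lambda$, which proves (6).

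Take $\eta=50\lambda$. Use successive conditioning and a union bound over sets of $\ell m/2$ pairs. A first violation of (G3) in a given round has probability at most
$$2^{\ell m}(5000\lambda)^{\ell m/2}\le\ell^{-\ell m/8}\le(k+1)^{-(k+1)d}<1/T.$$
There are at most $T/(2\ell)$ rounds. For large $k_0$, the three failure probabilities sum to less than $0.1$. ∎

*End of the proof.* Fix a cell $i\in G_1$ and a time at one of positions $1,\dots,\ell$ of a round. By Lemma C.3 and (6), with probability at least $0.9-0.5=0.4$ the run is good up to that time and the cell is not $1/200$-aligned.

On this event, Lemmas C.2 and C.1(c) give $s_i\ge L/200$. The unit price is at least $1/1600$. Since all costs are nonnegative,
$$J^N(h)=\sum_n\mathbb E\,\Psi(\nu_n,h_n(\nu_n))\ge j_*\ell m\cdot0.4\cdot\frac{L}{200\cdot1600}\ge cTD.$$

Let $p$ stop all payers at $t_1$ and let every other agent exit. Then
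$$J^N(p)\le\mathbb E\,\phi(\mu^N_{t_1})\le D+4\lambda\cdot16R=65D.$$
Since $T$ is large, (3) gives $J^N(h)-J^N(p)\ge cg$. Dividing the costs by 100 completes the proof. ∎
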